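# How Deep Must a Stagewise Probabilistic Label Tree Grow?

Claude

*Autonomous unpublished manuscript*

## Abstract

Probabilistic label trees are grown one node at a time by maximum likelihood. We ask how many levels this takes when the labels come from a balanced binary tree with one leaf for each of $K$ classes. We assume unlimited data and a nearly optimal fit at each node, and allow any input distribution. Near-optimal classification along one sampled path takes only polylogarithmically many levels. Near-optimal likelihood takes far more. If each input has $s$ plausible labels, the worst-case depth with binary splits is $s^2$, up to powers of $\log K$. The learned tree can thus need almost $K^2$ dot products where the true tree needs $\log_2K$. If each node instead maximizes Jensen's lower bound on its likelihood, the worst-case depth falls to $s$, again up to powers of $\log K$.

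## 1. Introduction

A flat linear classifier spends $K$ dot products choosing among $K$ classes. Label trees [1, 7] aim to spend about $\log K$, and they succeed only if training produces a shallow tree.

In [12], Liu et al. give the label tree a likelihood. Maximizing it over the whole tree is impractical, so they use Jensen's inequality to separate the nodes and fit each one by maximum likelihood. They then argue from identifiability that a balanced generating tree will be recovered. Identifiability, however, concerns the maximizer of the full likelihood. It leaves open how deep the stagewise tree must be before it predicts as well as the generating tree.

We answer this question up to logarithmic factors for balanced generating trees with one leaf per class, assuming unlimited data and nearly optimal node fits. Accuracy along a sampled path is always reached at polylogarithmic depth. The depth needed for likelihood depends on the number $s$ of plausible labels per input. Separating the nodes raises it to about $s$. For binary splits, fitting each node by maximum likelihood raises the worst case to about $s^2$.

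The second loss arises because a gate that is almost a fair coin can fit the data well, provided its children have very different label distributions. Such a gate hands both children almost the same problem that their parent had.

## 2. Overview of a Stagewise Label Tree

The input $X\in\mathbb R^d$ has a coordinate equal to 1, and the label is $Y\in\{1,\dots,K\}$. Logarithms are natural, and $\sigma(z)=1/(1+e^{-z})$.

We assume that $p(y|x)$ is computed by a binary *true tree* of depth $D$ with one leaf per class. Its internal node $v$ branches left with probability $g_v(x)=\sigma(w_v^\top x)$. The weights and the law of $X$ are arbitrary. Ambiguity is measured by the top-$s$ Bayes error
$$\tau_s=\mathbb E\Big[1-\max_{|A|\le s}p(A|X)\Big].$$

The *learned tree* has depth $L$ and branching factor $B\ge2$. Each internal node has a linear softmax gate $(G_c(x))_c$, and each child $c$ has a label distribution $q_c$. Let $\alpha_u(x)$ be the product of the gate probabilities leading to node $u$. The tree predicts
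$$\hat p(y|x)=\sum_{\text{leaves }u}\alpha_u(x)q_u(y),$$
and its excess log-loss is $\mathcal E=\mathbb E\log[p(Y|X)/\hat p(Y|X)]$.

Let $S_0,\dots,S_L$ be a path sampled from the gates, independently of $Y$ given $X$. Node $u$ is trained on examples weighted by $\alpha_u(x)$. This is the law of $(X,Y)$ given that the path visits $u$. We write $\mathbb E_u$ for its expectation and $\pi_u$ for its label marginal. The conditional law of the label is still $p(y|x)$ at every node.

With $C$ denoting the sampled child, a split has a *gain* and an *information*:
$$\gamma_u=\mathbb E_u\log\frac{\sum_cG_c(X)q_c(Y)}{\pi_u(Y)},\qquad \iota_u=I_u(C;Y).\tag{1}$$
Let $\gamma_u^*$ and $\iota_u^*$ be their suprema over all splits. These need not be attained, so we allow a tolerance $\eta$.

- A **likelihood tree** has $\gamma_u\ge\max(\gamma_u^*-\eta,0)$ at every internal node. This is Algorithm 2 of [12] with its node problems solved nearly optimally and the same branching factor on every level.
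- A **bound tree** has $q_c=\pi_c$ and $\iota_u\ge\iota_u^*-\eta$ at every internal node. It maximizes $\mathbb E_u\sum_cG_c(X)\log q_c(Y)$, the lower bound in Equation (5) of [12].

The constant coordinate lets a $B$-way split imitate any binary split, using $B-1$ identical children.

### 2.1. Previous Work on Growing Trees

In [11], Kearns and Mansour analyze top-down tree growth as boosting, with entropy among their potentials. Related guarantees for many classes appear in [5, 6, 9]. These works assume that a useful split exists at every node. We borrow the potential argument and derive the existence of useful splits from the generating model. We must also handle a criterion, $\gamma_u$, that is not the decrease of the potential.

Cattaneo et al. give rates for greedy regression trees with hard oblique splits [4]. Blanc et al. give upper and lower bounds for top-down Boolean decision trees [2]. Distracting a greedy learner and hiding variables inside parities are familiar devices in that area, and Section 5 uses both.

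Jordan and Jacobs train hierarchical mixtures with posterior weights, which depend on the label [10]. The weights in [12] do not, and the effect in Section 4 is akin to Huszár's objection to scheduled sampling [8]. Makkuva et al. recover one-level mixtures of experts under distributional assumptions [13], and Busa-Fekete et al. study the cost of choosing a tree for multi-label data [3]. We know of no published depth bounds for the rule in [12].

## 3. Bounding the Depth from Above

### 3.1. Turning Likelihood into Information

The path can carry at most $\log K$ nats about the label. Every split with positive gain uses part of this budget.

**Lemma 1.** *Every split satisfies $\gamma_u\le2\sqrt{B\iota_u}$.*

*Proof.* All probabilities are taken at node $u$. Put $\rho_c=q_c/\pi_u$, so that $\mathbb E\rho_c(Y)=1$. Put $\Delta_c(y)=\sqrt{P(c|y)}-\sqrt{P(c)}$. Jensen's inequality given $Y$ and the bound $\log z\le2(\sqrt z-1)$ give
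$$1+\frac{\gamma_u}2\le\mathbb E\sqrt{\textstyle\sum_cP(c|Y)\rho_c}\le\mathbb E\sqrt{\textstyle\sum_cP(c)\rho_c}+\mathbb E\sqrt{\textstyle\sum_c\Delta_c^2\rho_c},$$
where the second step is the triangle inequality. The first term on the right is at most 1. By Cauchy–Schwarz, the second is at most $(\mathbb E\|\Delta\|_2^2\cdot\mathbb E\sum_c\rho_c)^{1/2}$. Squared Hellinger distance is at most relative entropy, so $\mathbb E\|\Delta\|_2^2\le\iota_u$. ∎

### 3.2. Finding a Useful Split

If no split is useful at a node, the large label probabilities must be nearly constant there. For a fixed distribution $r$ on the labels, define
$$\Sigma_s(r)=\mathbb E_u\max_{|A|\le s}\sum_{y\in A}|p(y|X)-r(y)|.$$

**Lemma 2.** *At every node $u$ and for every $s\ge1$,*
$$\min_r\Sigma_s(r)\le8D\,(s\gamma_u^*)^{1/2}\qquad\text{and}\qquad\min_r\Sigma_s(r)\le5D\,(s\iota_u^*)^{1/3}.$$

*Proof.* Replace each true gate $g_v$ by a constant $c_v$, and let $r$ be the resulting label distribution. Write $p_v(x)$, $r_v$ and $\pi_u(v)$ for the mass of the labels below $v$. Each of these sums to at most $D$ over the internal nodes. Put
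$$e_v=\min(p_v,r_v)\,|g_v-c_v|.$$

If $p_v\ge r_v$, then $p_vg_v-r_vc_v=(p_v-r_v)g_v+r_v(g_v-c_v)$. The other child and the case $p_v<r_v$ are symmetric. So the discrepancy at $v$ is divided between its children, and each child acquires at most $e_v$ more. Hence
$$\sum_{y\in A}|p(y|x)-r(y)|\le2\sum_{v\text{ above }A}e_v,\tag{2}$$
where the sum has at most $D|A|$ terms.

Let $\phi_v(y)$ equal $1-c_v$ below the left child of $v$, $-c_v$ below the right child, and 0 elsewhere. Then $\mathbb E[\phi_v(Y)|X]=p_v(g_v-c_v)$.

For the first bound, choose $c_v=\mathbb E_ug_v$ and put $V_v=\mathbb E_u[p_v(g_v-c_v)^2]$. With $\psi=\phi_v-\mathbb E_u\phi_v$, consider the split with gate $g_v$ and label distributions
$$\pi_u\big(1+(1-c_v)\psi/8\big),\qquad\pi_u\big(1-c_v\psi/8\big).$$
Its gain is $\mathbb E_u\log(1+Z/8)$, where $Z=(g_v-c_v)\psi\in[-1,1]$. We have $\mathbb E_uZ=V_v$. Also $(\mathbb E_u\phi_v)^2\le V_v$ and $\mathbb E_u[(g_v-c_v)^2\phi_v^2]\le V_v$, so $\mathbb E_uZ^2\le4V_v$. Since $\log(1+z)\ge z-z^2$ for $|z|\le1/2$, we get $\gamma_u^*\ge V_v/16$. Now $\mathbb E_ue_v^2\le r_vV_v$, and Cauchy–Schwarz in (2) gives
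$$\Sigma_s(r)\le2\Big(sD\sum_vr_vV_v\Big)^{1/2}\le8D\sqrt{s\gamma_u^*}.$$

For the second bound, let $c_v$ be a median of $g_v(X)$ at $u$. Let $\zeta=\operatorname{sign}(g_v-c_v)$, with ties randomized so that $\mathbb E_u\zeta=0$. This gate is a pointwise limit of linear gates, so $I_u(\zeta;Y)\le\iota_u^*$. By Cauchy–Schwarz and Pinsker's inequality,
$$\mathbb E_ue_v\le\mathbb E_u\big[p_v|g_v-c_v|\big]=\mathbb E_u\big[\phi_v(Y)\,\mathbb E_u[\zeta|Y]\big]\le\sqrt{2\pi_u(v)\iota_u^*}.$$
Use this for the at most $D/\theta$ nodes with $r_v\ge\theta$, and use $e_v\le\theta$ for the others. Then (2) gives
$$\Sigma_s(r)\le2sD\theta+2D\sqrt{2\iota_u^*/\theta}.$$
Take $\theta=(\iota_u^*/s^2)^{1/3}$, or let $\theta\to0$ if $\iota_u^*=0$. ∎

### 3.3. Summing over the Levels

The *sampled-path classifier* draws one path and returns the most probable label under $\pi_{S_L}$. It uses at most $BL$ dot products.

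**Theorem 1.** *Suppose the true tree has depth $D$ and one leaf per class, and let $\eta\le1/L$. On a likelihood tree, the error of the sampled-path classifier exceeds the Bayes error by at most $28D(B\log K/L)^{1/4}$. Moreover, for every $s$, we have $\mathcal E\le\delta\log(eK/\delta)$ whenever $\delta\le1$, where*
$$\delta=\begin{cases}2\tau_s+28D\,(Bs^2\log K/L)^{1/4}&\text{for a likelihood tree,}\\[2pt]2\tau_s+14D\,(s\log K/L)^{1/3}&\text{for a bound tree.}\end{cases}$$

*Proof.* The chain rule gives $\sum_{l<L}\mathbb E\iota_{S_l}=I(S_L;Y)\le\log K$. Fix a level $l<L$ with $\mathbb E\iota_{S_l}\le(\log K)/L$. For a likelihood tree, Lemma 1 gives $\mathbb E\gamma^*_{S_l}\le3\sqrt{B\log K/L}$. For a bound tree, $\mathbb E\iota^*_{S_l}\le2.5(\log K)/L$.

At any node $u$ and for any $r$, the identity $\pi_u=\mathbb E_up(\cdot|X)$ gives
$$\mathbb E_u\max_yp(y|X)-\max_y\pi_u(y)\le2\Sigma_1(r).$$
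Average over $u=S_l$ and apply Lemma 2. The accuracy $\mathbb E\max_y\pi_{S_l}(y)$ is nondecreasing in $l$, so the first claim follows.

For total variation distance, the same identity gives
$$\mathbb E_u\mathrm{TV}(p(\cdot|X),\pi_u)\le2\,\mathbb E_u\mathrm{TV}(p(\cdot|X),r)\le2\tau_s(u)+2\Sigma_s(r).$$
Here $\tau_s(u)$ is the top-$s$ Bayes error at $u$, whose average is $\tau_s$. By Lemma 2, $\mathbb E\,\mathrm{TV}(p(\cdot|X),\pi_{S_l})\le\delta$.

By Fano's inequality under a maximal coupling, two label distributions at distance $t$ have entropies within $t\log(eK/t)$. This function is concave and increasing on $[0,1]$, so
$$H(Y|S_l)-H(Y|X)\le\delta\log(eK/\delta).$$
Finally, both kinds of tree have nonnegative gains. Jensen's inequality over $S_{L-1}$ therefore gives $-\mathbb E\log\hat p(Y|X)\le H(Y|S_{L-1})\le H(Y|S_l)$. ∎

## 4. Understanding the Cost of Separating the Nodes

Both lower bounds use the following labels. Let $K\ge2s$ be powers of two, and put $m=\log_2(K/s)$. The input encodes $s$ words $z_1,\dots,z_s\in\{\pm1\}^m$. The *ideal label* is $(J,z_J)$ for an independent uniform index $J$, so it is uniform on
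$$A(X)=\{(i,z_i):1\le i\le s\}.$$

A complete binary tree produces this label with arbitrarily small error probability. Its first $\log_2s$ levels toss fair coins to choose $J$, and its last $m$ levels read $z_J$ with large logits.

Let $\hat Y$ be drawn from $q_{S_L}$, so that its law given $X$ is $\hat p(\cdot|X)$. If $P(Y\notin A(X))\le\theta\le1/2$, data processing gives
$$\mathcal E\ge(1-\theta)\log\frac1{P(\hat Y\in A(X))}-H_2(\theta),\tag{3}$$
where $H_2$ is the binary entropy.

The true tree commits to one index and reads one word. A stagewise tree cannot commit, because the label's index remains uniform at every node.

**Theorem 2.** *Let $K\ge2s$ be powers of two. There is a complete true tree on uniform Boolean inputs, with $\tau_s\le1/K$, for which every likelihood tree and every bound tree with $\eta\le10^{-4}$ and $BL\log B\le s/2500$ has $\mathcal E\ge1/5$.*

*Proof.* Take $X=(1,z_1,\dots,z_s)$ with independent uniform words. Choose the true weights so that $\theta\le10^{-3}/K$.

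Let $u$ be a node on level $L-1$, and let $\hat\pi_u$ be the law of $\hat Y$ given $u$. In a bound tree, $\hat\pi_u=\pi_u$. In a likelihood tree, multiply each $q_c$ by $\pi_u/\hat\pi_u$ and divide by its new total $Z_c$. Then add $\log Z_c$ to the intercept of child $c$. This multiplies the node's prediction by $\pi_u(y)/(\hat\pi_u(y)Z(x))$, where $Z=\sum_cG_cZ_c$ has mean 1. The gain rises by at least $\mathrm{KL}(\pi_u\|\hat\pi_u)$, which is therefore at most $\eta$. In both cases, the index of $\hat Y$ given $u$ is within total variation $0.01$ of uniform.

Call index $i$ *exposed* at a leaf $c$ if some value of $z_i$ has conditional probability above $3/4$. The conditional law of all the words has relative entropy at most $\log(1/P(S_L=c))$ from uniform. Relative entropy from a product law is superadditive, and each exposed index contributes at least $1/8$ by Pinsker's inequality.

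Leaves of probability below $B^{-L}/100$ have total mass at most $0.01$. The remaining children of any one node expose at most $8B(L\log B+5)\le0.03s$ indices between them. Given the leaf, $\hat Y$ is independent of the words. Hence
$$P(\hat Y\in A(X))\le0.75+0.01+0.01+0.03=0.8,$$
and (3) gives $\mathcal E\ge1/5$. ∎

## 5. Understanding the Cost of Maximum Likelihood

We now add about $s/\log s$ decoys that become visible one after another. Each decoy offers a slightly larger gain than reading a bit of a word. It is fitted exactly only by a nearly fair coin, so it occupies the algorithm for order $s$ levels.

This section uses ideal labels and a restricted family of binary gates. Section 6 transfers the result to linear gates. Throughout, $s$ exceeds a sufficiently large absolute constant.

### 5.1. Defining the Distribution

Put $\beta=\sqrt{8/s}$ and $n=\lfloor10^{-9}s/\log s\rfloor$. Each of $n$ independent *stages* has seven independent uniform signs,
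$$t,\ a,\ b,\ h_{++},\ h_{+-},\ h_{-+},\ h_{--}.$$
Let $\bar h$ be the average of the four $h$'s, and let $h_{ab}$ be the one selected by $(a,b)$. We add a stage subscript when needed.

Assign to stage $j$ four rows $\chi_{j1},\dots,\chi_{j4}\in\{\pm1\}^s$ of a Hadamard matrix, using no row twice. Fix $2\ge\kappa_1>\dots>\kappa_n\ge1$. Using the signs of stage $j$, define
$$F_j=\beta t\,\big(\kappa_j\chi_{j1}+4a\,\chi_{j2}+20ab\,\chi_{j3}+10h_{ab}\,\chi_{j4}\big).\tag{4}$$
Start from $f^0=0$. Set $f^j=f^{j-1}+F_j$ if $\|f^{j-1}\|_\infty\le1/50$, and $f^j=f^{j-1}$ otherwise. Since $\|F_j\|_\infty\le36\beta$, the vector $f=f^n$ satisfies $\|f\|_\infty\le1/40$.

Given the stage bits, all bits of the words are independent. The first bit of $z_i$ has mean $f_i$, and the others are uniform. Let $\omega$ collect all stage bits and word bits. It ranges over a finite set $\Omega$.

Define the *decoy feature* $\xi_j$ by
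$$\sigma(\xi_j)=\tfrac12+10\beta\bar h_j.$$
A *stump* is the indicator that one bit of $\omega$ takes a given value. Let $\mathcal G\subset[0,1]^\Omega$ consist of all stumps together with the closure of the gates $\sigma(w_0+\sum_jw_j\xi_j)$. This family is compact.

### 5.2. Comparing the Splits

Call a node *regular in stage $j$* if its weight $\alpha_u(\omega)$ is a product of one factor for each of the stages $1,\dots,j$, as follows.

- The factor of an earlier stage is a positive function of its $\bar h$, times an indicator fixing its $t,a,b,h_{ab}$. Thus $f^{j-1}$ is constant at $u$. We require $\|f^{j-1}\|_\infty\le1/50$.
- The factor of stage $j$ is 1 in *phase 0*. In *phases 1, 2 and 3*, it is a positive function of $\bar h$ times an indicator fixing $t$, $(t,a)$ and $(t,a,b)$, respectively. We require $\operatorname{Var}_u(10\bar h)\ge13$.

The root is regular, with variance 25. At a regular node the stages are independent, and the four $h$'s of the current stage are exchangeable and have full support.

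**Lemma 3.** *At a regular node in stage $j$, every split that maximizes the gain over $\mathcal G$ uses the gate below, on the support of the node and up to exchanging the children.*

| Phase | Gate |
|---|---|
| 0 | stump on $t$ |
| 1 | $\sigma(\xi_j)$ or stump on $a$; only $\sigma(\xi_j)$ if $\operatorname{Var}_u(10\bar h)>18$ |
| 2 | stump on $b$ |
| 3 | stump on $h_{ab}$ |

*The label distributions of a maximizer are strictly positive and determine its gate on the support. Each child is regular, except after phase 3 when $j=n$ or $\|f^j\|_\infty>1/50$.*

*Proof.* A gate that depends only on a statistic $T$ has gain at most $I_u(T;Y)$. Equality holds exactly when the split reproduces the law of $Y$ given $T$, which a stump on a bit $T$ can do. We therefore compare the information in single bits and in $\xi=(\xi_1,\dots,\xi_n)$. Call $2I_u(T;Y)/\beta^2$ the *score* of $T$.

*Word bits.* Let $\Gamma=\operatorname{Cov}_u(f)$. The increments of $f$ from stage $j$ onward are uncorrelated and lie in orthogonal subspaces. So $\|\Gamma\|\le(36\beta)^2s$ and $\Gamma_{ii}\le(36\beta)^2n$. The mutual information between two bits is at most their squared correlation. Hence any bit $T$ of $z_i$ satisfies
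$$I_u(T;Y)\le\frac1s\Big(\log2+2\sum_k\Gamma_{ik}^2\Big)\le\frac{\log2+2\|\Gamma\|\Gamma_{ii}}s\le\frac{\beta^2}8+O\Big(\frac{\beta^2}{\log s}\Big).$$
Its score is below 1.

*Statistics of the stage bits.* For such a statistic $T$, put $\mu=\mathbb E_u[f|T]$. Then
$$I_u(T;Y)=\frac1s\sum_i\big(\mathbb E_u\Phi(\mu_i)-\Phi(\mathbb E_u\mu_i)\big),\qquad\Phi(z)=\log2-H_2\Big(\frac{1+z}2\Big).\tag{5}$$
Here $\Phi''(z)=1/(1-z^2)$. If $\mu$ is a constant vector plus $\beta W\chi$, for a scalar $W$ and a Hadamard row $\chi$, the score lies between $\operatorname{Var}W$ and $1.1\operatorname{Var}W$.

The increment of a later stage $k$ is $t_k$ times a vector independent of $t_k$. When $T$ is $\xi$ or a single stage bit, this increment therefore contributes to $\mu$ only if $T=t_k$. In that case $W=\kappa't_k$ with $0\le\kappa'\le\kappa_k$, and the score is at most $4.4$. All other bits outside stage $j$ have score zero.

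*Phase 0.* Among $\xi$ and the stage bits, only $t_j$ and the later $t_k$ have positive scores. For $W=\kappa't$, expression (5) does not depend on the row $\chi$ and is strictly increasing in $\kappa'$. So $t_j$ wins strictly, with score at least 1.

*Phase 1.* The bit $a$ has score between 16 and 17.6, and $b$ has score zero. For $T=\xi$ we have $W=10t\bar h$. A single $h$ yields a conditional expectation of this $W$, so its score is strictly smaller by strict convexity in (5).

The score of $\xi$ is attained by the gate $\sigma(\xi_j)$. Give its children uniform indices, uniform remaining bits, and first-bit means
$$f^{j-1}+\beta t\kappa_j\chi_{j1}\pm\tfrac12t\chi_{j4}.$$
These means lie in $(-1,1)$, and their mixture is exactly $\mathbb E_u[f|\xi]$.

Conversely, an exact fit requires the gate to be a nonconstant affine function of $\bar h$. The feature $\xi_j$ takes five values $0,\pm x_1,\pm x_2$, with $0<x_1<x_2$. Fix the other decoy features. The gate has finite logits at the three middle values, so even a limiting gate has the form $\sigma(w_0+w\xi_j)$ with finite coefficients and $w\ne0$. Affinity requires
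$$\sigma(w_0+wx_1)+\sigma(w_0-wx_1)=2\sigma(w_0),$$
which forces $w_0=0$. It also requires $\tanh(wx_2/2)/\tanh(wx_1/2)=2$. This ratio is strictly decreasing in $|w|$, because $z/\sinh z$ is decreasing. Hence $|w|=1$.

The maximizer is therefore the decoy gate or the stump on $a$, and it is the decoy gate if the variance exceeds 18. If the decoy gate is chosen, then $\operatorname{Var}_u(10\bar h)\ge16/1.1$. Conditioning on either outcome multiplies every probability by at least $(1-20\beta)/(1+20\beta)\ge0.9$. The variance thus stays above 13.

*Phase 2.* The bit $b$ has score at least 400. For $\xi$ and each $h$ we have $|W|\le10$, so their scores are at most 110.

*Phase 3.* The bit $h_{ab}$ has $W=10th_{ab}$. By exchangeability, its score is at least $\operatorname{Var}_u(10\bar h)\ge13$. Neither $\xi$ nor another $h$ determines $h_{ab}$, so their scores are strictly smaller.

In each case the two label distributions are positive, distinct and determined by the gate. For the two candidates in phase 1, their differences lie along different Hadamard rows. The ordered pair of distributions therefore identifies the gate. The remaining conditions for the children to be regular follow from the table. ∎

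### 5.3. Counting the Levels

Put $k_0=\lfloor10^{-6}/\beta^2\rfloor$ and $L_0=\lfloor nk_0/2\rfloor$. Then $L_0=\Omega(s^2/\log s)$.

**Lemma 4.** *Suppose every regular node is split by a maximizer over $\mathcal G$. With probability at least $1-s^{-2}$, a sampled path visits only regular nodes through level $L_0$.*

*Proof.* The maximal Azuma inequality and a union bound show that some $\|f^j\|_\infty$ exceeds $1/50$ with probability at most
$$2s\exp\Big(-\frac{(1/50)^2}{2n(36\beta)^2}\Big)\le s^{-3}.$$

For each stage, draw in advance the outcomes $\zeta_1,\zeta_2,\ldots\in\{\pm1\}$ of its decoy gate. Given $\bar h$, they are independent with mean $20\beta\bar h$. By Kolmogorov's inequality, with probability at least $3/4$,
$$\max_{k\le k_0}|\zeta_1+\dots+\zeta_k|\le20\beta k_0+2\sqrt{k_0}.$$
Call the stage *slow* in this event. For a slow stage, every $k\le k_0$ and every $\lambda\in[-1,1]$,
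$$\Big|\sum_{i\le k}\log(1+20\beta\lambda\zeta_i)\Big|\le800\beta^2k_0+40\beta\sqrt{k_0}<0.05.$$
Every value of $\bar h$ then keeps at least $e^{-0.1}$ of its prior probability. The variance of $10\bar h$ stays above 22, so by Lemma 3 the path spends at least $k_0$ levels in phase 1.

The stages are slow independently. By Hoeffding's inequality, more than half are slow except with probability $e^{-n/8}$. In that case, completing all the stages takes more than $L_0$ levels. Finally, $s^{-3}+e^{-n/8}\le s^{-2}$. ∎

## 6. Implementation with Linear Gates

We now choose features on which every linear gate behaves like a member of $\mathcal G$. Each bit receives a random order of magnitude, so any sum of weighted bits is almost always dominated by one term.

Let $\Lambda$ be a large integer. Independently of $\omega$ and of each other, draw $\nu_j$ uniformly from $[0,1]$ for each stage, and $U_e$ uniformly from $\{1,\dots,\Lambda\}$ for each bit $\omega_e$. Write $R=(\nu,U)$ and set
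$$X=\Big(1,\ \ (\xi_j+\nu_j/\Lambda)_{j\le n},\ \ (\Lambda^{U_e}\omega_e)_e\Big).\tag{6}$$
The dimension is $O(s\log K)$. The true tree is that of Section 4, with unit weights on the word features. Its label differs from the ideal label with probability at most $me^{-\Lambda}$. In the limits below, $K$ and $s$ are fixed and $\Lambda\to\infty$.

**Lemma 5.** *For every weight vector $w$, with probability $1-o(1)$ over $R$, the function $\omega\mapsto\sigma(w^\top X)$ is within $o(1)$ of $\mathcal G$ in the maximum norm. Both estimates are uniform in $w$.*

*Proof.* Let $\ell(\omega)$ be the contribution of the constant and decoy coordinates. Let $W$ be the largest absolute weight on a decoy coordinate. For each $\omega$, the noise $\nu$ gives $P(|\ell(\omega)|<W/\Lambda^2)\le2/\Lambda$. The range of $\ell$ has length $O(W)$. So with probability $1-o(1)$,
$$M_0:=\max_\omega|\ell(\omega)|\le\Lambda^3\min_\omega|\ell(\omega)|.$$

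Given $\nu$, with probability $1-O(1/\Lambda)$ the nonzero numbers $M_e=|w_e|\Lambda^{U_e}$ differ from each other, and from $\max(M_0,1)$, by factors of at least $\Lambda^4$. If the largest $M_e$ exceeds $\max(M_0,1)$, the gate is within $o(1)$ of a stump. Otherwise the bits contribute $O(1/\Lambda)\max(|\ell(\omega)|,1)$ at every $\omega$, and the gate is within $o(1)$ of $\sigma(\ell)\in\mathcal G$. ∎

**Theorem 3.** *There are absolute constants $c>0$ and $s_0$ with the following property. For all powers of two $s\ge s_0$ and $K\ge2s$, there are a complete true tree, an input distribution with $\tau_s\le1/K$, and a tolerance $\eta_0>0$, such that every binary likelihood tree with $\eta\le\eta_0$ and $L\le cs^2/\log s$ has*
$$\mathcal E\ge\log\min(K/s,\,s)-\tfrac1{10}.$$

*Proof.* We show that (6) works for $L\le L_0$, with $\eta_0=1/\Lambda$, once $\Lambda$ is large. Otherwise there is a sequence of counterexample trees with $\Lambda\to\infty$. Pass to a subsequence along which $L$ is fixed and every $q_c$ converges. We may also assume that, at each node $u$, the law over $R$ of the gate $G(\cdot,R)\in[0,1]^\Omega$ converges weakly to a law $Q_u$. By Lemma 5, $Q_u$ is supported on $\mathcal G$.

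Suppose that $\alpha_u(\cdot,R)$ converges in probability to the weight of a regular node, as it does at the root. Let $\mathcal L(G,q)$ be the log-likelihood of a split at that regular node, and let $\mathcal L^*$ be its maximum over $\mathcal G$.

A maximizer in Lemma 3 has positive label distributions. Its gate is the uniform limit of the linear gates with weight $\pm1$ on one coordinate of (6). Since $\eta\to0$, the log-likelihoods attained at $u$ have lower limit at least $\mathcal L^*$.

Their upper limit is at most $\int\mathcal L(G,q)\,dQ_u(G)$, where $q$ is the limiting pair of label distributions. To see this, replace $\log z$ by the bounded continuous function $\log(z+\theta)$ on $[0,1]$, pass to the limit, and let $\theta\downarrow0$.

Thus $(G,q)$ is a maximizer for $Q_u$-almost every $G$. By Lemma 3, $q$ determines $G$ on the support of the node. The weights of both children therefore converge in probability to those produced by a maximizer. By induction, the limiting tree obeys Lemma 3 along every path up to its first irregular node.

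By Lemma 4, the leaves whose ancestors are all regular have limiting mass at least $1-s^{-2}$. Their limiting weights depend only on the stage bits. Given those bits, each label belongs to $A(X)$ with probability at most $(1+1/40)s/K$. Hence
$$\limsup P(\hat Y\in A(X))\le1.025\,\frac sK+\frac1{s^2}\le\frac{1.05}{\min(K/s,\,s)}.$$
By (3), $\liminf\mathcal E\ge\log\min(K/s,s)-0.05$, a contradiction. For large $\Lambda$ we also have $\tau_s\le me^{-\Lambda}\le1/K$. ∎

## 7. Results

Table 1 collects the bounds. Its upper bounds follow from Theorem 1 with $D=\log_2K$ and $\delta$ a small multiple of $1/\log K$. Its lower bounds are Theorems 2 and 3.

| Training criterion | Depth that always suffices | Depth needed in the worst case |
|---|---|---|
| Full likelihood, all nodes jointly | $\log_2K$ | – |
| Jensen's bound, node by node | $O(s\log^7K)$ | $\Omega(s)$ |
| Likelihood, node by node [12] | $O(s^2\log^9K)$ | $\Omega(s^2/\log s)$ |

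Table 1. Depth at which a binary tree reaches $\mathcal E\le1/10$, for sufficiently small tolerance. The true tree is complete with one leaf per class, $\tau_s\le1/K$, and $s\le K/2$ is a large power of two.

For $s\ge\sqrt K$, the tree in Theorem 3 improves on the uniform prediction by at most $0.1$ nat. At $s=K/2$ this persists for order $K^2/\log K$ levels, however ties between splits are broken. On the same distribution, a bound tree is nearly optimal after $O(K\log^7K)$ levels. Maximizing the lower bound can therefore give a much better final likelihood than maximizing the likelihood itself.

Accuracy does not suffer in this way. Whatever the value of $s$, a binary likelihood tree of depth $O(\varepsilon^{-4}\log^5K)$ classifies within $\varepsilon$ of the Bayes error along one sampled path. We make no such claim for the deterministic highest-score traversal used in [12].

These are asymptotic worst-case statements with large constants. Theorem 3 uses binary splits, features of widely varying magnitude, and a tolerance that depends on the instance. Theorem 2 needs none of these restrictions. None of the theorems addresses finite samples or the cost of solving a node's optimization problem.

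## 8. Conclusion

When the data come from a balanced tree with one leaf per class, idealized stagewise training reaches near-optimal sampled-path accuracy at polylogarithmic depth. Reaching near-optimal likelihood with binary splits takes about $s^2$ levels in the worst case, and about $s$ levels if each node maximizes Jensen's bound instead. The exact logarithmic factors remain open, as does the quadratic lower bound for nodes with more than two children.

## References

[1] S. Bengio, J. Weston, and D. Grangier. Label embedding trees for large multi-class tasks. In *NIPS*, 2010.

[2] G. Blanc, J. Lange, and L.-Y. Tan. Top-down induction of decision trees: rigorous guarantees and inherent limitations. In *ITCS*, 2020.

[3] R. Busa-Fekete, K. Dembczyński, A. Golovnev, K. Jasinska, M. Kuznetsov, M. Sviridenko, and C. Xu. On the computational complexity of the probabilistic label tree algorithms. arXiv:1906.00294, 2019.

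[4] M. D. Cattaneo, R. Chandak, and J. M. Klusowski. Convergence rates of oblique regression trees for flexible function libraries. *Annals of Statistics*, 52(2), 2024.

[5] A. Choromanska and J. Langford. Logarithmic time online multiclass prediction. In *NIPS*, 2015.

[6] H. Daumé III, N. Karampatziakis, J. Langford, and P. Mineiro. Logarithmic time one-against-some. In *ICML*, 2017.

[7] J. Deng, S. Satheesh, A. C. Berg, and L. Fei-Fei. Fast and balanced: Efficient label tree learning for large scale object recognition. In *NIPS*, 2011.

[8] F. Huszár. How (not) to train your generative model: Scheduled sampling, likelihood, adversary? arXiv:1511.05101, 2015.

[9] Y. Jernite, A. Choromanska, and D. Sontag. Simultaneous learning of trees and representations for extreme classification and density estimation. In *ICML*, 2017.

[10] M. I. Jordan and R. A. Jacobs. Hierarchical mixtures of experts and the EM algorithm. *Neural Computation*, 6(2):181–214, 1994.

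[11] M. Kearns and Y. Mansour. On the boosting ability of top-down decision tree learning algorithms. *Journal of Computer and System Sciences*, 58(1):109–128, 1999.

[12] B. Liu, F. Sadeghi, M. Tappen, O. Shamir, and C. Liu. Probabilistic label trees for efficient large scale image classification. In *CVPR*, 2013.

[13] A. V. Makkuva, S. Oh, S. Kannan, and P. Viswanath. Breaking the gridlock in mixture-of-experts: Consistent and efficient algorithms. In *ICML*, 2019.
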